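# Convex Minimization over Split Fixed-Point Constraints in an Unknown Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization of a convex function $f(x)+h(Ax)$ over a compact convex set, subject to $x\in\operatorname{Fix}T$ and $Ax\in\operatorname{Fix}S$. The operators are black boxes, and the norms in which they are nonexpansive or quasi-nonexpansive are unknown, apart from a bound on their distortion. For operators that are nonexpansive in unknown inner products, a randomized method finds a point with residuals at most $\varepsilon$ and value at most $\varepsilon$ above the optimum. Its cost, in exact real arithmetic, is polynomial in the dimension and in the logarithms of $1/\varepsilon$, the distortion and the size of the data. No error bound or constraint qualification is needed. The method also covers quasi-nonexpansive operators with a known Hölder error bound and, in unknown 2-smooth norms, quasi-nonexpansive operators with convex fixed-point sets and a known linear rate. In contrast, exponentially many evaluations are necessary for Lipschitz cutters in an unknown inner product, and for nonexpansive retractions in an unknown nonsmooth norm.

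**Keywords:** bilevel optimization; fixed point; nonexpansive operator; cutter; oracle complexity

**AMS Subject Classification:** 47H09; 47J25; 68Q25; 90C25

## 1. Introduction

A linear inverse problem $Bx=b$ often has many least-squares solutions, and a convex prior is used to choose among them. These solutions are the fixed points of the Landweber operator. Starting from this example, Nimana [1] studied the problem

$$
\text{minimize } f(x)+h(Ax)\quad\text{subject to } x\in X\cap\operatorname{Fix}T,\quad Ax\in\operatorname{Fix}S, \tag{1}
$$

which combines a convex criterion with the split constraints of Censor and Segal [2]. In the interpretation given in [1], $T$ and $S$ belong to two users working in different spaces. The fixed-point subgradient splitting method of [1] produces objective values whose lower limit does not exceed the optimal value.

The attraction of (1) is that one step of an existing solver can serve as a constraint. There is, however, a compatibility requirement. The method of [1], like the hybrid steepest descent methods of Yamada [3], Yamada and Ogura [4] and Iiduka [5], needs the operators to be quasi-nonexpansive in the inner products used to form subgradients and adjoints. Many solvers are nonexpansive only in an inner product of their own. Preconditioned resolvents and the primal–dual hybrid gradient operator [6] are examples.

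Ignoring this requirement can be fatal. Take $X=[-1,1]^2$, $h=0$, $A=S=I$, and

$$
f(s,t)=s-2t,\qquad T(s,t)=(s+t,0).
$$

The operator $T$ is an orthogonal projection for the squared norm $(s+t)^2+t^2$. Started at the origin with steps $\alpha_k=1/(2k)$, the method of [1] gives

$$
(s_{k+1},t_{k+1})=\big(\min\{1,s_k+t_k-\alpha_k\},\,2\alpha_k\big).
$$

The sum $s_k+t_k$ grows by $\alpha_k$ until the first coordinate reaches $1$, where it stays. The limit $(1,0)$ is the worst feasible point.

There are remedies when the metric is available. One can work in that metric, as in the variable metric theory of Combettes and Vũ [7], or design an operator that is nonexpansive in the standard one, as Yamagishi and Yamada [8] do. The algorithms that compute fixed points with polynomially many evaluations also use a specified norm: see [9,10] for the Euclidean norm, [11] for $\ell_\infty$ and [12] for $\ell_p$. Optimization from a membership oracle [13,14] uses no metric, but it needs a known interior ball and a reliable membership test. A fixed-point set may have no interior, and a small residual does not imply a small distance to it.

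The aim of this paper is to determine whether (1) can be solved efficiently by someone who can evaluate $T$ and $S$ but knows only a bound on the distortion of their metrics. The answer separates two classes of operators that behave alike when the metric is known.

- **For nonexpansive operators, the inner products need not be known.** A randomized method reaches accuracy $\varepsilon$ with a number of evaluations polynomial in the dimension and in the logarithms of $1/\varepsilon$ and the data bounds. No regularity is assumed (Theorem 1).
- **For the quasi-nonexpansive operators of [1], not knowing the inner product has an exponential cost.** This holds even for a linear objective and a Lipschitz cutter with one fixed point (Theorem 2). A known Hölder error bound restores polynomial complexity (Theorem 1).
- **Beyond inner products, smoothness of the norm matters.** Theorem 1 covers linearly convergent quasi-nonexpansive operators with convex fixed-point sets in unknown 2-smooth norms. Without smoothness, even nonexpansive retractions onto a segment require exponentially many evaluations (Theorem 3).

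To our knowledge, these are the first complexity results for (1) in an unknown metric. They concern exact real arithmetic, and the polynomial in Theorem 1 has high degree.

Several ingredients are borrowed. Cutting planes in a space of Lyapunov functions are used in control synthesis [15], and the substitution $w=Mz$ in Lemma 1 is of a kind familiar from linear matrix inequalities [16]. Lemma 2 uses Minty's description of the zeros of a monotone operator [17]. The exchange step in Lemma 3 is the barycentric spanner construction of Awerbuch and Kleinberg [18]. Lemma 4 adapts the random finite differences of Lee, Sidford and Vempala [14], and Lemma 5 adapts shallow-cut rounding [13]. Hiding a random direction is a standard device for lower bounds [19]. The main new steps are a localization whose quality does not depend on the oracle tolerance, and the use of a long chain of convex sets in place of one reliable membership test.

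Section 2 collects the tools. Section 3 presents the method and its analysis, and Section 4 treats several users. The lower bounds are proved in Section 5, and Section 6 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard inner product and norm, and $\mathbb B$ for the closed unit ball. Distances and the projection $P_X$ refer to $|\cdot|$. For an ellipsoid $E$, the set $tE$ is its dilation by $t$ about its center.

The symbol $\|\cdot\|$ is reserved for an unknown norm. Let $\kappa\ge1$. We call the norm *$\kappa$-smooth* if, for all $x,y$,

$$
|x|\le\|x\|\le\kappa|x|,\qquad \|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\kappa^2|y|^2. \tag{2}
$$

This is 2-smoothness together with a distortion bound. We call the norm *$\kappa$-Euclidean* if it comes from an inner product $\langle x,y\rangle_M=\langle x,My\rangle$ with $I\preceq M\preceq\kappa^2I$. Every $\kappa$-Euclidean norm is $\kappa$-smooth. Both properties pass to the product norm $(\|x\|^2+\|y\|^2)^{1/2}$.

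An operator $T$ with $\operatorname{Fix}T\ne\emptyset$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is *quasi-nonexpansive* (QNE) if this holds for all $x$ and all $y\in\operatorname{Fix}T$. For an inner product norm, being QNE is equivalent to

$$
\langle x-Tx,x-z\rangle_M\ge\tfrac12\|x-Tx\|^2\qquad(z\in\operatorname{Fix}T), \tag{3}
$$

and $T$ is a *cutter* if (3) holds with $1$ in place of $\frac12$.

**Fact 1** (see [20]). *The fixed-point set of a QNE operator is closed. It is convex if the norm comes from an inner product.*

**Fact 2** (Shallow cuts, Section 3.3 of [13]). *Let $N\ge2$, let $E=c+Q\mathbb B\subset\mathbb R^N$ be an ellipsoid, and let $\nu\ne0$. The set*

$$
\{w\in E:\langle\nu,w-c\rangle\le|Q^\top\nu|/(2N)\}
$$

*lies in an explicitly computable ellipsoid of volume at most $e^{-1/(12N)}\operatorname{vol}E$.*

The exact volume ratio is $\big(1-\frac1{2N+2}\big)\big(1+\frac3{4N^2-4}\big)^{(N-1)/2}\le e^{-1/(8N+8)}$.

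**Fact 3** (Hoeffding [21]). *If $u$ is uniform on $\{\pm k^{-1/2}\}^k$, then $\mathbb P(\langle x,u\rangle>t|x|)\le e^{-kt^2/2}$ for all $x\in\mathbb R^k$ and $t>0$.*

## 3. Method and Its Complexity

**Problem 1.** *Let $\kappa,D,L,\Lambda\ge1$ and an integer $p\ge1$ be given. Assume the following.*

**(A1)** *$f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^m\to\mathbb R$ are convex, and $A\in\mathbb R^{m\times n}$ has spectral norm at most $L$.*

**(A2)** *$X$ is closed and convex. For $x\in X$, we have $|(x,Ax)|\le D$, and the supplied subgradients $f'(x)$ and $h'(Ax)$ have length at most $L$.*

**(A3)** *Each of $T:\mathbb R^n\to\mathbb R^n$ and $S:\mathbb R^m\to\mathbb R^m$ has one of the following types, stated here for $T$.*

- *(a) $T$ is nonexpansive in some $\kappa$-Euclidean norm.*
- *(b) $T$ is QNE in some $\kappa$-Euclidean norm, and $\operatorname{dist}(x,\operatorname{Fix}T)\le\Lambda|x-Tx|^{1/p}$ for $|x|\le48\kappa^4D$.*
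- *(c) $T$ is QNE in some $\kappa$-smooth norm, $\operatorname{Fix}T$ is convex, and $\operatorname{dist}(T^kx,\operatorname{Fix}T)\le\Lambda2^{-k/p}$ for $k\ge1$ and $|x|\le8\kappa D$.*

**(A4)** *Problem (1) has a solution $x^*$.*

*Write $\Phi=f+h\circ A$. Given $\varepsilon\in(0,1)$, find an $\varepsilon$-solution, that is, a point $x\in X$ with*

$$
|x-Tx|\le\varepsilon,\qquad|Ax-SAx|\le\varepsilon,\qquad\Phi(x)\le\Phi(x^*)+\varepsilon. \tag{4}
$$

The one-sided bound on $\Phi$ corresponds to the conclusion of [1]. Two-sided bounds already meet an obstruction in smooth bilevel optimization [22]. If both operators have type (a), we set $\Lambda=p=1$.

A method knows $A$, the constants and the types, but not the norms. An *oracle call* evaluates $T$, $S$, $P_X$, $f$, $h$ or a subgradient. An *operation* is an exact elementary operation on real numbers, a uniform random draw, or an eigenvalue or singular value decomposition.

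The method reaches the operators through the following structure. Put $d=4\kappa D$ and $\Omega=2d\,\mathbb B$.

**Definition 1.** Let $\|\cdot\|$ be $\kappa$-smooth and $|z|\le D$. A *ladder over $z$*, of height $J$ and tolerance $\delta\in(0,1]$, consists of closed convex sets

$$
z\in C_0\subset C_1\subset\dots\subset C_J
$$

and maps $\mathcal R_0,\dots,\mathcal R_{J-1}$ that assign to each $x\in\Omega$ a finite list of points, such that

**(L1)** $\mathcal R_j(x)\subset C_{j+1}$;

**(L2)** some $y\in\mathcal R_j(x)$ satisfies $\|y-q\|\le\|x-q\|+\delta$ for all $q\in C_j$.

The method can evaluate the maps. It knows neither the sets nor the member of the list that satisfies (L2).

Set $N=n+m$ and

$$
\rho=8N^2,\qquad K=40\kappa^3N^3,\qquad\eta=\frac{\varepsilon}{4\kappa},\qquad\omega=\frac{\eta}{4L^2},
$$

$$
k_0=\lceil(2N+1)\log_2K\rceil,\qquad k_1=\lceil12N^2(2k_0+\ln(2d/\omega))\rceil,\qquad\beta^{-1}=78N^3(k_0+k_1)\ln(3\rho).
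$$

Let $W$ be the integer given by Lemma 4 for $R=3\rho$ and this $\beta$. Finally, put

$$
\delta=\omega(3\kappa)^{-(k_0+k_1)W},\qquad J=1+\lceil N\log_2(d/\delta)\rceil+(k_0+k_1)W. \tag{5}
$$

### Algorithm 1: Metric-Free Cutting Method

**Initialization.** Form the ladders of Lemma 2 for $T$ and $S$, with height $J$, tolerance $\delta/2$ and accuracy $\eta$. Take the Cartesian products of their sets and lists. Apply Lemma 3 to obtain an ellipsoid $E_0\subset\mathbb R^N$, and set $E=E_0$.

**Enlarging step** ($k_0$ times). Replace $E$ by the output of Lemma 5 for the set $G=3E$, with starting ellipsoid $3E$.

**Cutting step** ($k_1$ times). Let $c=(x,y)$ be the center of $E$, and put $\bar x=P_Xx$.

1. If $|x-\bar x|>\omega$, set $g=(x-\bar x,0)$.
2. Otherwise, if $|y-Ax|>2L\omega$, set $g=(A^\top(Ax-y),\,y-Ax)$.
3. Otherwise, record $\bar x$ and set $g=(f'(\bar x)+A^\top h'(A\bar x),\,0)$.

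If $g=0$, go to the output. If not, apply Fact 2 to $G=\{w\in E:\langle g,w-c\rangle\le0\}$. With the resulting starting ellipsoid, replace $E$ by the output of Lemma 5 for $G$.

**Output.** Return a recorded point with the least value of $\Phi$. If there is none, or if a subroutine aborts, return nothing.

**Remark 1.** Each use of Lemma 5 climbs $W$ levels of the ladder, and each level multiplies the tolerance by $3\kappa$. The choice (5) compensates for this. It is not circular, because the ratio $K^{2N+1}$ in Lemma 3, and hence the number of steps, does not depend on $\delta$.

We begin with a search over the unknown metric and the unknown point together.

**Lemma 1.** *Let $r\ge1$, $\tau\in(0,1)$, and let $G:\mathbb R^n\to\mathbb R^n$ be any map. In $O(n^4\log(2n\kappa r/\tau))$ ellipsoid steps, each using at most one evaluation of $G$, one can produce a list of points in $4\kappa^2r\,\mathbb B$ with the following property. For every $M$ with $I\preceq M\preceq\kappa^2I$ and every $z\in r\mathbb B$, some listed point $y$ satisfies*

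$$
\langle G(y),y-z\rangle_M\le\tau|G(y)|. \tag{6}
$$

**Proof.** Work in the space of pairs $(P,w)$, where $P$ is a symmetric matrix with the Frobenius norm and $w\in\mathbb R^n$. Its dimension is $n'=n(n+3)/2$. Start with the ball of radius $3n\kappa^2r$ about the origin. At the current center $(P,w)$, define an affine function $\ell$ that vanishes there.

- If $P$ has a unit eigenvector $u$ with eigenvalue below $1/2$, let $\ell(P',w')=\langle u,(P'-P)u\rangle$.
- Otherwise, if $|w|>2\kappa^2r$, let $\ell(P',w')=\langle w/|w|,w-w'\rangle$.
- Otherwise, list $y=P^{-1}w$, which has length at most $4\kappa^2r$. Stop if $G(y)=0$. If not, let $\ell(P',w')=\langle G(y),P'y-w'\rangle/|G(y)|$.

Keep the half on which $\ell\ge0$, and apply Fact 2.

Suppose that (6) fails at every listed point for some $M,z$. Then $\ell(M,Mz)$ is at least $1/2$, $1$ and $\tau$ in the three cases. The gradient of $\ell$ has length at most $1$, $1$ and $5\kappa^2r$, respectively. Hence the ball of radius $\tau/(5\kappa^2r)$ about $(M,Mz)$, which lies in the starting ball, is never cut. By comparison of volumes, this is impossible after more than $12n'^2\ln(15n\kappa^4r^2/\tau)$ steps. $\square$

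**Lemma 2.** *Let $T$ have type (a), (b) or (c), and let $z\in\operatorname{Fix}T$ with $|z|\le D$. For $J\ge1$ and $0<\delta\le\eta\le1$, there is a ladder over $z$, of height $J$ and tolerance $\delta$, such that*

$$
\operatorname{dist}(x,C_J)\le\eta\quad\Longrightarrow\quad|x-Tx|\le4\kappa\eta. \tag{7}
$$

*Its maps can be evaluated without knowing $z$ or the norm, at a cost polynomial in $n$, $p$, $J$ and $\log(2\kappa\Lambda D/\delta)$. For types (b) and (c), $C_J\subset\operatorname{Fix}T+\delta\mathbb B$.*

**Proof.** Put $r=3\kappa d$. Since $1+2D\le d$, we have

$$
|x'|\le2d+1,\quad\|y-z\|\le\|x'-z\|\quad\Longrightarrow\quad|y|\le r. \tag{8}
$$

*Type (a).* The map $F=I-T$ is monotone for $\langle\cdot,\cdot\rangle_M$ and 2-Lipschitz for $\|\cdot\|$. Define

$$
\mu_j=\frac{\eta^2}8\Big(\frac{48\kappa^2r^2}{\delta^2}\Big)^{j-J},\qquad\lambda_j=\frac{\delta^2}{8\mu_j},
$$

$$
C_j=\{q\in r\mathbb B:\langle Fv,q-v\rangle_M\le\mu_j\text{ for all }v\in2r\mathbb B\}.
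$$

These sets are closed, convex and increasing. They contain $z$ by monotonicity.

For $x\in\Omega$, let $G(y)=y+\lambda_jFy-x$. For any $y$ and $q$, the point $x'=x+G(y)$ satisfies

$$
\|x'-q\|^2\ge\|y-q\|^2-2\lambda_j\langle Fy,q-y\rangle_M. \tag{9}
$$

Taking $q=z$ and using (8), we see that $|G(y)|\le1$ implies $|y|\le r$.

The contraction $y\mapsto(x+\lambda_jTy)/(1+\lambda_j)$ has a fixed point $y^*$. Then $G(y^*)=0$, so $|y^*|\le r$, and

$$
\langle G(y),y-y^*\rangle_M\ge\|y-y^*\|^2\ge|G(y)|^2/(1+2\lambda_j)^2 .
$$

Apply Lemma 1 with $\tau=\delta/(2\kappa(1+2\lambda_j)^2)$, and choose the listed point $y$ with the least $|G(y)|$. Then $|G(y)|\le\delta/(2\kappa)$. Set $\mathcal R_j(x)=\{y\}$.

We have $|y|\le r$ and $|Fy|=|x'-y|/\lambda_j\le2r/\lambda_j$. For $v\in2r\mathbb B$, monotonicity gives

$$
\langle Fv,y-v\rangle_M\le\langle Fy,y-v\rangle_M\le6\kappa^2r^2/\lambda_j=\mu_{j+1}.
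$$

This proves (L1). For $q\in C_j$, inequality (9) gives

$$
\|y-q\|\le\|x'-q\|+\sqrt{2\lambda_j\mu_j}\le\|x-q\|+\delta,
$$

which is (L2).

Finally, let $q\in C_J$ with $Fq\ne0$, and take $v=q-tFq/\|Fq\|$ with $t=\eta/4$. Then $\eta^2/8\ge\langle Fv,q-v\rangle_M\ge t\|Fq\|-2t^2$, so $\|Fq\|\le\eta$. The Lipschitz property of $F$ now yields (7).

*Type (b).* Put $\sigma=\delta^2/(28\kappa^2r)$ and $\sigma'=(\sigma/\Lambda)^p$, and let $C_j=\operatorname{Fix}T+\sigma\mathbb B$ for all $j$. For $x\in\Omega$, define

$$
G(y)=\begin{cases}y-Ty,&|y-Ty|>\sigma',\\ y-x,&\text{otherwise.}\end{cases}
$$

Apply Lemma 1 with $\tau=\sigma'/2$, and let $\mathcal R_j(x)$ consist of the listed points with $|y-Ty|\le\sigma'$. Since $4\kappa^2r=48\kappa^4D$, the error bound gives (L1).

Let $\hat x$ be the projection of $x$ onto $\operatorname{Fix}T$ in the unknown inner product. By (8), $|\hat x|\le r$, so some listed $y$ satisfies (6) with $\hat x$ in place of $z$. By (3), this point cannot have $|y-Ty|>\sigma'$. Thus $y\in\mathcal R_j(x)$.

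Choose $y'\in\operatorname{Fix}T$ with $|y-y'|\le\sigma$. Since $\langle x-\hat x,y'-\hat x\rangle_M\le0$,

$$
\|y-\hat x\|^2\le\langle y-x,y-\hat x\rangle_M+\langle x-\hat x,y-y'\rangle_M\le5\kappa^2r\sigma+2\kappa^2r\sigma=\delta^2/4.
$$

The point $\hat x$ is no farther than $x$ from any fixed point. Hence $\|y-q\|\le\|x-q\|+\delta/2+2\kappa\sigma$ for $q\in C_j$, which proves (L2).

*Type (c).* Let $C_j=\operatorname{Fix}T+\frac{\delta}{2\kappa}\mathbb B$ and $\mathcal R_j(x)=\{T^kx\}$, where $k=\lceil p\log_2(2\kappa\Lambda/\delta)\rceil$. The linear rate gives (L1), and quasi-nonexpansiveness gives (L2).

For types (b) and (c), implication (7) follows from $|x-Tx|\le(1+\kappa)\operatorname{dist}(x,\operatorname{Fix}T)$. $\square$

The next lemma replaces the missing interior ball. If $z$ lay far outside the region already found, a suitable small displacement would bring us closer to a point of $C_j$ in that direction. By (L2), the ladder could not undo this progress, and it would reveal a new point.

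**Lemma 3.** *Consider a ladder over $z$ in $\mathbb R^N$, of tolerance $\delta$ and height greater than $1+N\log_2(d/\delta)$. With $O(N^3\log(d/\delta))$ evaluations of its maps, one can find an index $j_0\le1+N\log_2(d/\delta)$ and a full-dimensional ellipsoid $E_0$ such that*

$$
E_0\subset C_{j_0}+\delta\mathbb B,\qquad z\in K^{2N+1}E_0 .
$$

*Moreover, $E_0$ and $z$ lie in a ball of radius $d$ contained in $\Omega$.*

**Proof.** Let $y_0$ be a shortest member of $\mathcal R_0(0)$. By (L2), $|y_0|\le3\kappa D$. Thus $y_0\in C_1$ and $z\in y_0+d\mathbb B\subset\Omega$.

We maintain an index $j$ and an invertible matrix $V$ whose columns $v$ satisfy $|v|\le d$ and $y_0+v\in C_j+\delta\mathbb B$. Initially $j=1$ and $V=\delta I$. Put

$$
b=\frac1{4\kappa N},\qquad H=20\kappa N^2,\qquad c=y_0+bV\mathbf 1,\qquad E_0=c+bV\mathbb B,
$$

where $\mathbf 1=(1,\dots,1)$. The ellipsoid $E_0$ lies in the convex hull of $y_0$ and the points $y_0+v$. Hence it lies in both $C_j+\delta\mathbb B$ and $y_0+d\mathbb B$. Also $|c-y_0|\le d/(4\kappa)$.

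*The procedure.* Let $a_1\ge\dots\ge a_N$ be the singular values of $V$, with left singular vectors $u_1,\dots,u_N$. Evaluate $\mathcal R_j$ at the probes

$$
c\pm Ha_iu_l\qquad\text{for all } l\ge i \text{ and all } i \text{ with } Ha_i\le d/(4\kappa).
$$

The *candidates* are the vectors $\delta e_1,\dots,\delta e_N$, together with the vectors $y-y_0$ of length at most $d$ for returned points $y$. A returned point satisfying (L2) always gives a candidate, since then $|y-y_0|\le d/2+\delta\le d$.

If a candidate $v$ has $|(V^{-1}v)_l|\ge2$ for some $l$, replace column $l$ by $v$, increase $j$ by one, and repeat. Otherwise stop, with $j_0=j$. Each exchange at least doubles $|\det V|$, which starts at $\delta^N$ and never exceeds $d^N$. This gives the bounds on $j_0$ and on the cost.

*Consequences of stopping.* Let $P_i$ be the standard orthogonal projection onto $\operatorname{span}(u_i,\dots,u_N)$. All entries of $\delta V^{-1}$ have modulus below 2, and $|P_iVv|\le a_i|v|$ for all $v$. Therefore

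$$
\delta\le2Na_N,\qquad|P_i(y-c)|\le3\sqrt N\,a_i \tag{10}
$$

for every $i$ and every candidate $y-y_0$ of the last round.

We claim that $\tau_i:=|P_i(z-c)|\le K^{2i}a_i$ for all $i$. The claim gives

$$
|V^{-1}(z-c)|\le\sqrt NK^{2N}\le bK^{2N+1},
$$

which proves the lemma.

*A comparison point.* Suppose that the claim fails, and choose $i$ maximizing $\tau_i/(K^{2i}a_i)$. Set $\zeta=\theta(z-c)$, where $\theta=Ka_i/\tau_i<1/K$. By maximality,

$$
Ka_i=|P_i\zeta|\le|P_l\zeta|\le a_l/K\qquad(l<i).
$$

Let $U=\operatorname{span}(u_1,\dots,u_{i-1})$, let $\xi$ minimize $\|\cdot\|$ on $\zeta+U$, and put $s=\|\xi\|$. Then $Ka_i\le s\le\kappa Ka_i$. For $l<i$,

$$
|\langle\xi-\zeta,u_l\rangle|\le s+|P_l\zeta|\le2\kappa a_l/K.
$$

As $\xi-\zeta\in U$, it follows that $|V^{-1}(\xi-\zeta)|\le2\kappa\sqrt N/K\le b/2$. Thus $c+2(\xi-\zeta)\in E_0$, while $c+2\zeta$ lies on the segment $[c,z]$. Their midpoint $q=c+\xi$ belongs to $C_j+\delta\mathbb B$.

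*A probe that moves towards it.* By the Hahn–Banach theorem, there is a vector $g\perp U$ with $\langle g,\xi\rangle=s$ and $|\langle g,\cdot\rangle|\le\|\cdot\|$. By (2), $1\le|g|\le\kappa$. Put $t=Ha_i$. Some $w=\pm tu_l$ with $l\ge i$ satisfies $\langle g,w\rangle\ge t/\sqrt N$. The point $x=c+w$ was probed, because $a_i<\tau_i/K^2\le2d/K^2$ and $K^2\ge8\kappa H$.

We have $\|\xi+w\|^2\ge s^2+2s\langle g,w\rangle$ and $s\ge Ka_i\ge2\kappa^2\sqrt N\,t$. Hence (2) gives

$$
\|x-q\|^2=\|\xi-w\|^2\le s^2-\frac{2st}{\sqrt N}+2\kappa^2t^2\le s^2-\frac{st}{\sqrt N}.
$$

So $\|x-q\|\le s-t/(2\sqrt N)$.

Let $y\in\mathcal R_j(x)$ satisfy (L2). Since $q\in C_j+\delta\mathbb B$, the first bound in (10) yields

$$
\|y-q\|\le\|x-q\|+3\kappa\delta\le s-\frac{Ha_i}{2\sqrt N}+6\kappa Na_i.
$$

Since $g=P_ig$, the second bound yields

$$
\|y-q\|\ge\langle g,\xi\rangle-\langle g,y-c\rangle\ge s-3\kappa\sqrt N\,a_i.
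$$

Together these imply $H\le18\kappa N^{3/2}$, a contradiction. $\square$

We now turn the remaining levels into membership tests. Define the increasing closed convex sets

$$
Y_i=\big(C_{j_0+i}+(3\kappa)^i\delta\,\mathbb B\big)\cap\Omega.
$$

Both $E_0$ and $z$ lie in $Y_0$. The *test of level $i$* accepts $x$ if $x\in\Omega$ and some $y\in\mathcal R_{j_0+i}(x)$ has $|y-x|\le(3\kappa)^{i+1}\delta$. Then

$$
x\in Y_i\quad\Longrightarrow\quad x\text{ is accepted}\quad\Longrightarrow\quad x\in Y_{i+1}. \tag{11}
$$

Indeed, if $x\in Y_i$, the point in (L2) is within $(\kappa+1)(3\kappa)^i\delta+\delta$ of $x$. The second implication follows from (L1).

Consecutive sets may be far apart, so a single test can be very ambiguous. However, the total ambiguity along each ray is bounded, which makes a random level reliable on average. Property (11) is preserved by affine changes of coordinates. In the next two lemmas, lengths refer to whichever coordinates have been chosen.

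**Lemma 4.** *For $R\ge1$ and $\beta\in(0,1)$, there is an integer $W$, depending only on $N,R,\beta$ and polynomially bounded in $N,R,1/\beta$, with the following property. Suppose that $\mathbb B\subset Y_i$ and $|y|\le R$. Using $O(N\log(2NR/\beta))$ tests of levels $i,\dots,i+W-1$, a randomized procedure returns either*

*(I) the assertion $\operatorname{dist}(y,Y_{i+W})\le1/R$, or*

*(II) a unit vector $\nu$, with the assertion that $\langle\nu,w-y\rangle\le1/R$ for all $w\in Y_i\cap R\mathbb B$.*

*An answer (I) is always correct. The probability of an incorrect answer (II) is at most $\beta$.*

**Proof.** Put

$$
\sigma=\frac1{2NR},\quad\vartheta=\frac1{32R^3},\quad s=\frac{\beta\vartheta\sigma}{2N},\quad\xi=\frac{\beta\vartheta s}{8N},\quad W=\Big\lceil\frac{2R}\xi\Big\rceil .
$$

Let $\gamma_j(x)=\inf\{t>0:x/t\in Y_j\}$. For $j\ge i$, these gauges are convex and 1-Lipschitz, and they decrease with $j$.

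Choose $j$ uniformly from $\{i,\dots,i+W-1\}$. Independently, choose $u$ uniformly from $y+[-\sigma,\sigma]^N$. For each $x\in\{u,u+se_1,\dots,u+se_N\}$ we have $|x|\le2R$. Bisect the interval $[0,2R]$ down to length $\xi$, testing $x/t$ at level $j$ at each midpoint $t$. Move the upper endpoint on acceptance and the lower endpoint on rejection. By (11), the final upper endpoint $\hat\gamma(x)$ satisfies

$$
\gamma_{j+1}(x)\le\hat\gamma(x)\le\gamma_j(x)+\xi .
$$

The differences $\gamma_j(x)-\gamma_{j+1}(x)$ sum to at most $2R$ over $j$. Hence $\mathbb E|\hat\gamma(x)-\gamma_j(x)|\le2\xi$.

Define the vector $g$ by $g_l=(\hat\gamma(u+se_l)-\hat\gamma(u))/s$. By convexity, almost surely,

$$
0\le\frac{\gamma_j(u+se_l)-\gamma_j(u)}s-\partial_l\gamma_j(u)\le\partial_l\gamma_j(u+se_l)-\partial_l\gamma_j(u).
$$

Integrating in $u_l$ and using $|\partial_l\gamma_j|\le1$, we find that the right side has mean at most $s/\sigma$. Thus

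$$
\mathbb E|g-\nabla\gamma_j(u)|\le N(s/\sigma+4\xi/s)=\beta\vartheta.
$$

By Markov's inequality, $|g-\nabla\gamma_j(u)|\le\vartheta$ with probability at least $1-\beta$.

If $\hat\gamma(u)\le1$, return (I). This is correct because $u\in Y_{j+1}$ and $|u-y|\le1/(2R)$.

Otherwise return $\nu=g/|g|$, or any unit vector if $g=0$. Suppose that $|g-\nabla\gamma_j(u)|\le\vartheta$. By homogeneity, $\langle\nabla\gamma_j(u),u\rangle=\gamma_j(u)\ge1-\xi$. Hence $|g|\ge(1-\xi)/(2R)-\vartheta\ge1/(4R)$. For $w\in Y_i\cap R\mathbb B$,

$$
\langle g,w-u\rangle\le\gamma_j(w)-\gamma_j(u)+3R\vartheta\le4R\vartheta .
$$

So $\langle\nu,w-u\rangle\le1/(2R)$, and (II) is correct. $\square$

Call an ellipsoid $E$ *rounded at level $i$* if $\rho^{-1}E\subset Y_i$.

**Lemma 5.** *Let $G$ be a given ellipsoid or half-ellipsoid with $\mathbb B\subset Y_i\cap G$ and $G\subset3\rho\mathbb B$. Let a starting ellipsoid $E\supset G$ have volume at most that of $3\rho\mathbb B$. Using at most $26N^3\ln(3\rho)$ calls of Lemma 4 with $R=3\rho$, a procedure either aborts or returns an ellipsoid $E'$ that is rounded at level $i+W$ and has $\operatorname{vol}E'\le\operatorname{vol}E$. If all the answers are correct, it does not abort, and $E'\supset Y_i\cap G$.*

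**Proof.** Write the current ellipsoid as $c+Q\mathbb B$. Abort if one of its semi-axes is shorter than 1. Otherwise $|Q^\top\nu|\ge1$ for all unit vectors $\nu$.

Consider the $2N$ points $y=c\pm Qe_l/(4N)$. If one of them is outside $G$, take a unit vector $\nu$ with $\langle\nu,w-y\rangle\le0$ on $G$. If all are in $G$, apply Lemma 4 to each. A vector $\nu$ obtained in either way gives the cut

$$
\langle\nu,w-c\rangle\le\frac{|Q^\top\nu|}{4N}+\frac1\rho\le\frac{|Q^\top\nu|}{2N}.
$$

Apply Fact 2 and repeat. If instead all the answers are (I), then for every unit vector $\nu$,

$$
\max_{w\in Y_{i+W}}\langle\nu,w-c\rangle\ge\frac{|Q^\top\nu|}{4N^{3/2}}-\frac1\rho\ge\frac{|Q^\top\nu|}\rho .
$$

The current ellipsoid is therefore rounded at level $i+W$, and we return it.

After more than $12N^2\ln(3\rho)$ cuts, the volume is below that of $\mathbb B$, and the procedure aborts. This bounds the number of calls. If all the answers are correct, every ellipsoid contains $Y_i\cap G\supset\mathbb B$, so there is no abort. $\square$

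We can now prove the main result.

**Theorem 1.** *For Problem 1, Algorithm 1 uses a number of oracle calls and operations bounded by a polynomial in*

$$
n+m,\qquad p,\qquad\log(2\kappa\Lambda DL/\varepsilon).
$$

*Every point it returns lies in $X$ and satisfies the two residual bounds in (4). With probability at least $2/3$, it returns an $\varepsilon$-solution.*

**Proof.** Let $z=(x^*,Ax^*)$. By the triangle inequality in $\mathbb R^2$, the product of the two ladders is a ladder over $z$, of tolerance $\delta$, for the product norm. The numbers $k_0$, $k_1$, $1/\beta$, $W$, $\log(1/\delta)$ and $J$ are polynomially bounded, in that order. Lemmas 1–5 then give the bound on the cost.

*The steps are well defined.* The ellipsoid $E_0$ is rounded at level 0. Suppose that $E$ is rounded at level $i$. In an enlarging step, choose coordinates in which $\rho^{-1}E=\mathbb B$. Then $G=3\rho\mathbb B$.

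In a cutting step, choose coordinates in which $E$ is a ball of radius $2\rho$. The retained half of $\rho^{-1}E$ contains a unit ball, whose center we take as the origin. Then $G\subset3\rho\mathbb B$.

Lemma 5 applies in both cases, and its output is rounded at level $i+W$. By (5), every center $c$ lies in $C_J+\omega\mathbb B$.

*Residuals.* A recorded point $\bar x$ is within $2\omega\le\eta$ of the top set of the ladder for $T$. Its image $A\bar x$ is within $L\omega+2L\omega+\omega\le\eta$ of the top set for $S$. By (7), both residuals are at most $4\kappa\eta=\varepsilon$.

*Objective value.* By the choice of $\beta$ and a union bound, all calls of Lemma 4 are answered correctly with probability at least $2/3$. Assume that this happens.

Let $c_0$ be the center of $E_0$, and put

$$
Z=\operatorname{conv}(E_0\cup\{z\})\subset Y_0,\qquad Z_k=c_0+2^{-k}(Z-c_0).
$$

Lemma 3 gives $Z_{k_0}\subset E_0$. If $k\ge1$ and $Z_k\subset E$, then $c_0\in E$, so

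$$
Z_{k-1}=\{2w-c_0:w\in Z_k\}\subset3E\cap Y_0.
$$

An enlarging step therefore produces an ellipsoid containing $Z_{k-1}$. After these steps, $Z\subset E$ and $\operatorname{vol}E\le3^{Nk_0}\operatorname{vol}E_0$.

We claim that some cutting step satisfies

$$
\langle g,c-z\rangle\le\omega|g|. \tag{12}
$$

Suppose not. The set $Z'=\{z+\frac{\omega}{2d}(w-z):w\in E_0\}$ lies in $Z\cap(z+\omega\mathbb B)$, so it survives every cut. Comparison of volumes gives

$$
(\omega/2d)^N\le3^{Nk_0}e^{-k_1/(12N)},
$$

contrary to the choice of $k_1$.

Inequality (12) cannot hold in case 1, where $\langle g,c-z\rangle\ge|x-\bar x|^2>\omega|g|$. Nor can it hold in case 2, where

$$
\langle g,c-z\rangle=|y-Ax|^2>2L\omega|y-Ax|\ge\omega|g|.
$$

So it holds in case 3. The subgradient inequality at the recorded point gives

$$
\Phi(\bar x)-\Phi(x^*)\le\langle g,c-z\rangle+|g|\,|x-\bar x|\le2\omega|g|\le4L^2\omega\le\varepsilon .
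$$

The returned point has no larger value. $\square$

**Remark 2.** Taking the best output of $k$ independent runs lowers the failure probability to $3^{-k}$. Let $x_k$ be obtained in this way with $\varepsilon=2^{-k}$. By the Borel–Cantelli lemma, almost surely $x_k$ exists and satisfies (4) for all large $k$. Every cluster point is feasible, by continuity for type (a) and by the last assertion of Lemma 2 for the other types. Hence, almost surely, $\Phi(x_k)\to\Phi(x^*)$ and the distance from $x_k$ to the solution set tends to zero.

## 4. Convex Minimization with Several Users

The product-space formulation in Section 4 of [1] extends the result to

$$
\text{minimize } f(x)+\sum_{i=1}^lh_i(A_ix)\quad\text{subject to } x\in X\cap\operatorname{Fix}T,\quad A_ix\in\operatorname{Fix}S_i\quad(1\le i\le l), \tag{13}
$$

where $S_i$ acts on $\mathbb R^{m_i}$. Stack the matrices $A_i$ into $A$, and put $h(y)=\sum_ih_i(y_i)$ and $Sy=(S_1y_1,\dots,S_ly_l)$.

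**Corollary 1.** *Suppose that these data satisfy (A1), (A2) and (A4), and that each of $T,S_1,\dots,S_l$ is nonexpansive in its own unknown $\kappa$-Euclidean norm. Then an $\varepsilon$-solution of (13) can be found with probability at least $2/3$, at a cost polynomial in $n+\sum_im_i$ and $\log(2\kappa DL/\varepsilon)$.*

**Proof.** The operator $S$ is nonexpansive in the product norm, which is $\kappa$-Euclidean. Apply Theorem 1. $\square$

With $A_i=I$, this minimizes a convex function over the common fixed points of operators that need not be nonexpansive in any common norm.

## 5. Related Problems of Exponential Complexity

In this section $X=2\mathbb B$, $m=1$, $f(x)=Ax=x_1$, $h=0$ and $S=I$. Only $T$ is hidden. Methods may be randomized and may perform unlimited computation between evaluations.

### 5.1. Cutters in an Unknown Inner Product

When the inner products are known, (3) turns every large residual into a cut with a controlled margin. The ordinary ellipsoid method then finds an $\varepsilon$-solution for arbitrary QNE operators, with polynomially many evaluations.

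When the inner product is unknown, a small residual for one QNE operator can still be found with polynomially many evaluations. It suffices to apply Lemma 1 to $G=I-T$ and use (3). The next theorem shows that adding a linear objective changes the complexity.

**Theorem 2.** *Let $0<\theta\le1/2$ and $n\ge3$. Consider a method that makes at most $Q$ evaluations of $T$, where*

$$
Q+1\le\tfrac12\exp\big((n-2)\theta^2/8192\big).
$$

*There is an operator $T$ on which it finds a $\theta/5$-solution with probability at most $5/8$. For an absolute constant $C$, this operator has the following properties.*

*(i) It is a cutter for an inner product with $(1-\theta)I\preceq M\preceq(1+\theta)I$.*

*(ii) It is $C\theta^{-2}$-Lipschitz and has exactly one fixed point $z$, which lies in $X$.*

*(iii) It satisfies $|x-z|\le C4^Q\theta^{-2}|x-Tx|$ for all $x$.*

**Proof.** Let $u$ have its first two coordinates zero and the others independently equal to $\pm(n-2)^{-1/2}$ with equal probability. Independently, let $\tau$ be uniform on $[0,\theta/32]$. Put

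$$
M=I+\theta(e_1u^\top+ue_1^\top),\qquad z=u-\theta e_1+\tau e_2,\qquad a=2^{-Q-10}\theta.
$$

The eigenvalues of $M$ are $1$ and $1\pm\theta$. Moreover,

$$
|z|\le2,\qquad f(z)=-\theta,\qquad Me_2=e_2,\qquad Mz=(1-\theta^2)u+\tau e_2 .
$$

*Construction.* Call $v$ *admissible at $x$* if $\langle v,z-x\rangle_M\ge\langle v,v\rangle_M$. The admissible vectors form a convex set containing 0. Write $[t]_r^s$ for the projection of $t$ onto $[r,s]$, and consider

$$
v_1=z-x,\qquad v_2=[\tau-x_2]_{-a}^{a}\,e_2,\qquad v_3=-x/2 .
$$

The first two are always admissible. The third is admissible if $|x|\ge\theta/4$ and $\langle x,u\rangle\le\theta|x|/32$, since then

$$
\langle x,Mz\rangle\le\theta|x|/16\le|x|^2/4\le\tfrac12\langle x,Mx\rangle .
$$

Define

$$
\chi=\Big[\frac{4|x|}\theta-1\Big]_0^1,\qquad\psi=\Big[\frac{64\langle x,u\rangle}{\theta|x|}-1\Big]_0^1,\qquad\varphi=\max\{a-|\tau-x_2|,0\},
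$$

with $\psi(0)=0$, and set

$$
Tx=x+\chi\big((1-\psi)v_3+\psi v_1\big)+\tfrac12(1-\chi)(v_2+\varphi v_1). \tag{14}
$$

The weights are nonnegative and sum to at most 1. The vector $v_3$ has positive weight only where it is admissible. Thus $Tx-x$ is admissible at $x$. At $x=z$ we have $\chi=\psi=1$, so $Tz=z$.

The quantity $\langle Tx-x,z-x\rangle_M$ is at least the weighted sum of the numbers $\langle v_i,v_i\rangle_M$. If $\chi\ge1/2$, then $|x|\ge\theta/4$, so both $|v_1|$ and $|v_3|$ are at least $\theta|x-z|/18$. If $\chi<1/2$, then $|x-z|\le3$, and either $|v_2|\ge a/2$ or $\varphi\ge a/2$. In all cases the weighted sum is at least $ca^2|x-z|^2$, for an absolute constant $c>0$. This proves (iii) and $\operatorname{Fix}T=\{z\}$. Admissibility then gives (i).

On $\{|x|\ge\theta/4\}$ we have $|\nabla\psi|\le64/(\theta|x|)$ almost everywhere, and $|v_1|,|v_3|\le9|x|/\theta$. The function $\chi$ is $4/\theta$-Lipschitz and equals 1 outside $\frac\theta2\mathbb B$. The function $\varphi$ and the vectors $v_i$ are 1-Lipschitz. These bounds give (ii).

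*Evaluations reveal little.* By averaging over the random choices of the method, it suffices to treat a deterministic method on this random instance. Call $x$ *revealing* if $\langle x,u\rangle>\theta|x|/64$ or $|x_2-\tau|<a$. At any other point, (14) becomes

$$
Tx=x-\tfrac12\chi x+\tfrac12(1-\chi)\,a\operatorname{sgn}(\tau-x_2)\,e_2 . \tag{15}
$$

Run the method with all answers given by (15), taking $\operatorname{sgn}0=1$. Its queries and its output form a list of at most $Q+1$ points, independent of $u$. Each answer has at most two possible values, so these points belong to a fixed set of at most $2^{Q+1}$ points. By Fact 3, the probability that the list contains a revealing point is at most

$$
(Q+1)e^{-(n-2)\theta^2/8192}+2^{Q+1}\frac{2a}{\theta/32}\le\frac12+\frac18 .
$$

Outside this event, the run coincides with the true run, and (15) holds at the output $x$. If $|x|<\theta/2$, then $f(x)>f(z)+\theta/2$. If $|x|\ge\theta/2$, then $|x-Tx|=|x|/2\ge\theta/4$. In neither case is $x$ a $\theta/5$-solution. $\square$

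**Remark 3.** After rescaling $M$, these operators have type (b) with $\kappa\le\sqrt3$ and $p=1$. By (iii), the dependence on $\Lambda$ in Theorem 1 cannot be removed. The same proof applies to the split common fixed point problem without an objective: take $f=0$, and let $S$ be the projection onto $(-\infty,-\theta]$.

### 5.2. Retractions in an Unknown Nonsmooth Norm

Type (c) includes every QNE retraction onto a convex set in a $\kappa$-smooth norm. The smoothness inequality in (2) cannot be omitted.

**Theorem 3.** *Let $n\ge2$, and consider a method that makes at most $Q$ evaluations of $T$, where $Q+1\le\frac12e^{(n-1)/50}$. There are a norm with $|\cdot|\le\|\cdot\|\le\sqrt2\,|\cdot|$ and a nonexpansive retraction $T$ onto a segment in $X$ for which the method finds a $1/5$-solution with probability at most $1/2$.*

**Proof.** Let $u'$ have first coordinate zero and the others independently equal to $\pm(n-1)^{-1/2}$ with equal probability. Put $u=-\frac12e_1+\frac{\sqrt3}2u'$ and $x^\perp=x-\langle x,u\rangle u$. Define

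$$
\|x\|=|\langle x,u\rangle|+|x^\perp|,\qquad Tx=\big[\langle x,u\rangle-|x^\perp|\big]_0^1\,u .
$$

The scalar factor is 1-Lipschitz for $\|\cdot\|$, and $\|u\|=1$. Hence $T$ is a nonexpansive retraction onto $[0,u]$. The optimal value is $-1/2$.

If $Tx\ne0$, then $\langle x,u\rangle>|x|/\sqrt2$, and so $\langle x,u'\rangle>|x|/5$. Run the method with every answer equal to 0. By Fact 3, with probability at least $1/2$, the true operator vanishes at all the queries and at the output $x$. In that event, (4) would require both $|x|\le1/5$ and $x_1\le-3/10$, which is impossible. Averaging over $u'$ gives the required instance. $\square$

## 6. Conclusions

Convex minimization over split fixed-point constraints has polynomial randomized oracle complexity when the operators are nonexpansive in unknown inner products of bounded distortion. For cutters, the same lack of knowledge raises the complexity from polynomial to exponential, while a known Hölder error bound with moderate constants keeps it polynomial. We have not tried to reduce the degree of the polynomial. We also leave open whether randomization is necessary, and whether the result without regularity assumptions extends to unknown norms that are uniformly smooth and uniformly convex.
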